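# Strongly Local PageRank and Clustering on Directed Graphs and Hypergraphs in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The push algorithm computes an $\varepsilon$-approximate PageRank vector with restart probability $\alpha$ in time $O(1/(\alpha\varepsilon))$. The factor $1/\alpha$ was recently removed for undirected graphs. We remove it for **weighted directed graphs** and for **hypergraphs with edge-dependent vertex weights**. From a single seed, and for every fixed integer $D\ge1$, our algorithm uses $\varepsilon^{-1-1/D}\log^{O(D)}(2/(\alpha\varepsilon))$ expected arithmetic operations.

The main theorem behind this is dynamic. Suppose the entries of a nonnegative linear system $x=b+xA$ increase online, while $x$ and $\sum_tA^t$ remain polynomially bounded. Then all coordinates of $x$ can be maintained, to any constant relative error plus an inverse-polynomial additive error, in almost-linear total time.

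As an application, take a cluster of conductance $\Phi$ and sufficiently small constant volume, whose adjacency lists have total length $k$. From one seed drawn from the cluster in proportion to stationary probability, we find a set of conductance $O(\sqrt{\Phi}\log k)$ with probability at least $2/3$. The time is almost linear in $k$ and polylogarithmic in $1/\Phi$, and the stationary distribution is never computed.

## 1 Introduction

Local clustering asks for a set of low conductance near a given seed, at a cost that depends on the cluster and not on the whole graph. The Andersen–Chung–Lang (ACL) algorithm [3] does this on undirected graphs by sweeping an approximate PageRank vector. It was extended to directed graphs in [4]. Li, Fu, Liu and He [18] carried it further, to weighted directed graphs with self-loops (GeneralACL) and to hypergraphs with edge-dependent vertex weights, or EDVW (HyperACL). Their algorithms compute both the PageRank vector and the stationary distribution on the entire input, and they leave approximate solvers to future work.

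The classical push method makes the PageRank step local, but it pays a factor $1/\alpha$, and $\alpha$ is proportional to the target conductance. Thus better clusters take longer to find. For undirected graphs, Wei and Yang [20] replaced this factor by a second factor $1/\varepsilon$, and Li, Xu, Yang and Zhou [17] then reached almost-linear time. Both works solve symmetric linear systems. Directed graphs have an additional difficulty: a newly discovered vertex may point anywhere into the explored region, and nothing seen earlier reveals where.

In this work, we first give **IncSolve**, a data structure for nonnegative linear systems whose entries increase over time. It processes $m$ adaptively chosen updates in total time $m^{1+1/D}\varepsilon^{-(D-1)}\log^{O(D)}N$. It keeps every coordinate of the solution within relative error $\varepsilon$ and additive error $1/N$. Here $N$ bounds $m$, $1/\varepsilon$, and the entries of the solution and of the inverse (Theorem 13). No symmetry or diagonal dominance is assumed.

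From it we obtain **GatedPush**, which produces the kind of output that a push algorithm produces, in time almost linear in the size of that output (Theorem 14). This covers PageRank vectors on directed graphs and EDVW hypergraphs, and also backward PageRank contributions. Table 1 compares the running times.

Finally, **LocalACL** finds a cluster in time almost linear in the size of the target (Theorems 7 and 16). Given access to stationary probabilities, it attains a quadratic guarantee of the kind sought in [18]. Without that access, it loses a logarithmic factor and needs no global computation.

**Table 1: Computing a PageRank vector from one seed.**

| Method | Input | Time |
|---|---|---|
| Push [3] | directed | $O(1/(\alpha\varepsilon))$ |
| GeneralACL, HyperACL [18] (whole vector) | directed, EDVW | grows with the whole input |
| Wei–Yang [20] | undirected | $\tilde O(\varepsilon^{-2})$ |
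| Li–Xu–Yang–Zhou [17] | undirected | almost linear in $1/\varepsilon$ |
| **GatedPush** | directed, EDVW | $\varepsilon^{-1-1/D}\log^{O(D)}(2/(\alpha\varepsilon))$ |

## 2 Preliminaries

Sets are written in calligraphic letters. Vectors are rows unless stated otherwise. Inequalities, minima, quotients and positive parts $(\cdot)_+$ act entrywise. We write $p(\mathcal S)=\sum_{v\in\mathcal S}p(v)$, and $\chi_v$ is the indicator vector of $v$.

Time means the expected number of operations in exact real arithmetic, the model of the solvers that we cite. The integer $D\ge1$ is arbitrary but fixed, and constant factors, which may depend on it, are omitted. "Almost linear" refers to the exponent $1+1/D$.

### 2.1 Graphs and EDVW Hypergraphs

**Definition 1** (Random walks). A *graph* is given by a row-stochastic matrix $P$ on a finite vertex set $\mathcal V$. Weights, directions and self-loops are arbitrary. An *EDVW hypergraph* [7] has hyperedges $e\in\mathcal E$ with weights $\omega(e)>0$, and vertex weights $\gamma_e(v)\ge0$ supported on $e$. Its random walk is
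$$P_{u,v}=\sum_{e\ni u}\frac{\omega(e)}{d(u)}\frac{\gamma_e(v)}{\delta(e)},\qquad d(u)=\sum_{e\ni u}\omega(e),\quad \delta(e)=\sum_{v\in e}\gamma_e(v)>0 .$$
In both cases we assume that $P$ is irreducible, and $\phi$ denotes its stationary distribution.

**Definition 2** (Walk matrix and size). Let $\alpha\in(0,1)$. For a graph, the *nodes* are the vertices and $A_\alpha=(1-\alpha)P$. For a hypergraph, the nodes are $\mathcal V\cup\mathcal E$. We set
$$A_\alpha(u,e)=(1-\alpha)\frac{\omega(e)}{d(u)},\qquad A_\alpha(e,v)=\frac{\gamma_e(v)}{\delta(e)}\qquad(u,v\in e),$$
and all other entries are zero.

For any matrix, $\deg(u)$ is the number of nonzero entries in row $u$, or $1$ if there are none. For $\mathcal C\subseteq\mathcal V$, let $\mathcal C^+$ consist of $\mathcal C$ and, in a hypergraph, the hyperedges that meet it. We set $\operatorname{size}(\mathcal C)=\deg(\mathcal C^+)$.

An algorithm may look up $\deg(u)$ in constant time and read row $u$ in time $O(\deg(u))$. In a hypergraph, each incidence record stores both $\omega(e)/d(v)$ and $\gamma_e(v)/\delta(e)$.

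### 2.2 Nonnegative Linear Systems

**Definition 3** (Bounded system). For $N\ge2$, a pair $(A,b)$ with $A\ge0$ and $b\ge0$ is *$N$-bounded* if $G=\sum_{t\ge0}A^t=(I-A)^{-1}$ converges and all entries of $G$ and of $x=bG$ are at most $N$. We call $x$ its *solution*.

If $s$ is a distribution on $\mathcal V$, then $(A_\alpha,s)$ is $(2/\alpha)$-bounded. We use one external result.

**Theorem 4** (Static solver; [1, Theorem 2], using [8]). *Let $A\ge0$ have spectral radius less than $1$, at most $m$ rows and at most $m$ nonzero entries. Given $\kappa\ge\max(\|G\|_1,\|G\|_\infty)$, a vector $b$ and $\sigma\in(0,1/2)$, a randomized algorithm runs in time $m\log^{O(1)}(m\kappa/\sigma)$ and, with constant probability, returns $\hat x$ with $\|b-\hat x(I-A)\|_2\le\sigma\|b\|_2$.*

We check the residual and repeat on failure. Suppose the entries of $G$ are at most $N$, and $m,\|b\|_\infty\le N^{O(1)}$. Then $bG$ and $Gb^{\top}$ can be computed to any additive error $N^{-O(1)}$ in time $m\log^{O(1)}N$, and the answer is always correct. We call this a *static solve*.

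## 3 Local Clustering

### 3.1 Volumes and Conductance

**Definition 5** ([4, 18]; Conductance). For a nonempty proper subset $\mathcal S$ of $\mathcal V$,
$$vol(\mathcal S)=\phi(\mathcal S),\qquad|\partial\mathcal S|=\sum_{u\in\mathcal S,\,v\notin\mathcal S}\phi(u)P_{u,v},\qquad\Phi(\mathcal S)=\frac{|\partial\mathcal S|}{\min(vol(\mathcal S),1-vol(\mathcal S))}.$$
The *starting distribution* $\psi_{\mathcal S}$ is $\phi$ conditioned on $\mathcal S$.

By stationarity, the flow into $\mathcal S$ also equals $|\partial\mathcal S|$. Hence $\Phi(\mathcal S)\le1$.

### 3.2 The LocalACL Algorithm

Let $pr(\alpha,s)=\alpha s(I-(1-\alpha)P)^{-1}$. The lazy vector of [3, 18] is obtained by replacing $\alpha$ with $2\alpha/(1+\alpha)$.

**Definition 6** (Approximate PageRank). The *residual* of a vector $w\ge0$ in a system $(A,s)$ is $r=s-w(I-A)$. If $A=A_\alpha$ and $0\le r\le\varepsilon\deg$, we call $p=\alpha w|_{\mathcal V}$ an *$\varepsilon$-approximate PageRank vector*. Its *local walk* $K\le P$ is the matrix on $\operatorname{supp}p$ that keeps only the steps whose nodes all lie in $\operatorname{supp}w$.

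On a graph this means $p=pr(\alpha,s-r)$, as in [3].

> **Algorithm 1: LocalACL**
>
> **Require:** seeds $\mathcal S$, a conductance bound $\Phi_0\in(0,1]$ and a size bound $k\ge2$. If $\phi$ is unavailable, $\mathcal S$ is a single vertex.
>
> 1. Set $\xi=1/60$, $\alpha=\Phi_0/\xi$, $L=\ln(k/\xi^2)$ and $\beta=\alpha L/\xi$.
> 2. Compute a $(\xi/k)$-approximate PageRank vector $p$ for $\psi_{\mathcal S}$, and its local walk $K$, by Corollary 15.
> 3. *If $\phi$ is available:* among the nonempty sets $\{p/\phi>\theta\}$ of volume at most $1/2$, return one of least conductance.
> 4. *Otherwise:* let $F=\beta(I-(1-\beta)K)^{-1}$. Draw $X\sim p$, then $Y\sim F(X,\cdot)$, then $U$ uniform in $(0,1)$. Return $\{u:F(u,Y)>U\,F(X,Y)\}$.

The vectors $p$ and $F(X,\cdot)$ may have mass less than $1$, and a draw fails with the missing probability. The algorithm returns one seed vertex if a draw fails or step 3 has no candidate. It does the same if $\alpha\ge1$, or if $\beta\ge1$ in step 4.

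**Theorem 7** (Time complexity). *If $|\mathcal S|\le k$, LocalACL runs in time $k^{1+1/D}\log^{O(D)}(k/\Phi_0)$. In step 3, a lookup of $\phi(v)$ counts as one operation.* (Proof in Appendix C.)

## 4 Almost-Linear Push on Directed Inputs

### 4.1 Gates

A push algorithm is slow because it processes the same node many times. A linear solver avoids the repetitions, but it may have to be rerun after each newly discovered node. We therefore need a solver that accepts updates.

**Definition 8** (Incremental solver). Let $\varepsilon\in(0,1]$ and $N\ge\max(2,m,1/\varepsilon)$. An *$(m,N,\varepsilon)$-solver* starts from $A=0$ and $b=0$. It receives at most $m$ updates, each of which raises one entry of $A$ or of $b$. The system is promised to remain $N$-bounded. The solver maintains an explicit vector $\tilde x\ge0$ with
$$(1-\varepsilon)x-1/N\le\tilde x\le x,$$
and after each update it reports the changed entries. Updates may depend on earlier outputs.

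To keep the explored region small, each explored node should retain a fixed amount of mass, as in regularized PageRank [12] and the divisible sandpile [16]. Subtracting that amount would take us outside nonnegative systems. Instead, a node retains a *fraction* of its inflow, and the fraction is halved when the retained amount becomes too large. Each halving only raises entries of the system.

> **Algorithm 2: GatedPush**
>
> **Require:** an $N$-bounded system $(A,s)$ whose entries may increase, thresholds $c\ge4/N$, and an $(m,N,\eta)$-solver $\mathcal I$ with $\eta\le1/4$.
>
> 1. Every node has a counter $i(v)$, initially $0$. Let $\Theta=\operatorname{diag}(1-2^{-i(v)})$. Keep the system $(\Theta A,s)$ in $\mathcal I$, and let $\tilde z$ be its estimate.
> 2. While some $v$ has $2^{-i(v)}\tilde z(v)>c(v)/2$, increase $i(v)$ by one and send the new row $v$ of $\Theta A$ to $\mathcal I$.
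> 3. When an entry of $A$ or $s$ increases, pass the change to $\mathcal I$ and return to step 2.

A node is *open* if $i(v)\ge1$. Only rows of open nodes are read. A node needs a new test only when its estimate or counter changes. So the running time is that of $\mathcal I$, up to a logarithmic factor for dictionaries.

**Lemma 9** (Gate invariants). *Let $z$ be the solution of $(\Theta A,s)$, and put $w=z\Theta$ and $r=z-w$.*

1. *The vector $r\ge0$ is the residual of $w$. Moreover $sG=w+rG$ and $sG-rG\le z\le sG$.*
2. *At all times, every open node $v$ has $r(v)>c(v)/4$ and $i(v)\le2\log_2N$.*
3. *Whenever the loop in step 2 stops, $r\le c$.*

(Proof in Appendix B.1.)

### 4.2 Thresholds That Work for All Future Updates

We now use GatedPush to build a faster incremental solver. We solve the current system once, and let GatedPush track only the *change* in the solution. The thresholds must be small enough that discarding the retained mass harms no coordinate. They must also be large enough that opening many nodes forces the solution to grow. The next lemma shows that one choice does both, up to a logarithm, before any update is known.

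**Lemma 10** (Universal thresholds). *Let $(A,b)$ be a bounded system on a node set $\mathcal N$, with solution $x>0$. Define*
$$y(u)=\sum_vG(u,v)\frac{\deg(v)}{x(v)},\qquad c^\circ(u)=\frac{\deg(u)}{y(u)}.$$

1. *We have $c^\circ G\le(1+\ln\deg(\mathcal N))\,x$.*
2. *Let $\lambda\in(0,1]$ and $\mathcal T\subseteq\mathcal N$. If $q\ge0$ satisfies $q(I-A)\ge\lambda c^\circ\mathbf 1_{\mathcal T}$, then*
$$\sum_v\deg(v)\min\Big(1,\frac{q(v)}{x(v)}\Big)\ge\frac\lambda2\deg(\mathcal T).$$

(Proof in Appendix B.2.)

### 4.3 The Incremental Solver

At most $2m$ nodes are ever mentioned, so we allocate $2m$ nodes in advance. We add $N^{-4}$ to every entry of $b$. This raises each entry of the solution by at most $2m\cdot N\cdot N^{-4}\le1/N$. From now on $b$ and $x$ refer to the modified system, so
$$N^{-4}\le x\le2N.\tag{1}$$
It suffices to maintain $\hat x$ with $(1-\varepsilon)x\le\hat x\le x$ and to report $(\hat x-1/N)_+$.

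For $D=1$, IncSolve does a static solve after each update. For $D\ge2$, it works in phases.

> **Algorithm 3: IncSolve of depth $D\ge2$, one phase**
>
> **Parameters:** $\eta=\varepsilon/4$, $H=1+\ln(3m)$, $m'=\lceil m^{1-1/D}\rceil$ and $N'=N^{16}$.
>
> 1. Let $(A_0,b_0)$ be the current system, $x_0$ its solution, and $c^\circ$ its thresholds from Lemma 10. By two static solves, compute $\hat x_0$ and $c$ with
> $$(1-\eta)x_0\le\hat x_0\le x_0,\qquad\frac{\eta}{2H}c^\circ\le c\le\frac\eta Hc^\circ .$$
> 2. Create an $(m',N',\eta)$-solver $\mathcal I$ of depth $D-1$.
> 3. As updates arrive, run GatedPush with $\mathcal I$ and thresholds $c$ on $(A,s)$, where $s=(b-b_0)+\hat x_0(A-A_0)$. Maintain $\hat x=\hat x_0+\tilde z$.
> 4. As soon as $\mathcal I$ would receive more than $m'$ updates, discard it and start a new phase.

**Lemma 11** (Accuracy). *The call to GatedPush meets its requirements with range $N'$. After each update, $(1-\varepsilon)x\le\hat x\le x$.* (Proof in Appendix B.3.)

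**Lemma 12** (Number of phases). *There are $O\big((m/m')\,\varepsilon^{-1}\log^3N\big)$ phases.* (Proof in Appendix B.4.)

**Theorem 13** (Main theorem). *For every fixed $D\ge1$, IncSolve is an $(m,N,\varepsilon)$-solver with total time*
$$m^{1+1/D}\,\varepsilon^{-(D-1)}\log^{O(D)}N .$$
*Its outputs are always correct, including against an adaptive adversary.* (Proof in Appendix B.5.)

For example, the theorem maintains all Katz centralities of a directed graph under arc insertions, provided they stay polynomially bounded. It also maintains the PageRank vector of a walk that is killed on leaving a growing set of vertices.

### 4.4 Output-Sensitive Push

**Theorem 14** (Local solver). *Let $(A,s)$ be $N$-bounded, with $s$ given as a list and $A$ accessed by rows. Let $c\ge1/N$ be thresholds that can be looked up in constant time. One can compute $w\ge0$ whose residual satisfies*
$$0\le r\le c\ \text{ everywhere},\qquad r\ge c/10\ \text{ on }\operatorname{supp}w.\tag{2}$$
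*The time is $k^{1+1/D}\log^{O(D)}(kN)$, where $k$ is the largest value of $1+|\operatorname{supp}s|+\deg(\operatorname{supp}w)$ over vectors satisfying (2). Moreover, every such $w$ lies below every $w'\ge0$ whose residual is at most $c/10$.* (Proof in Appendix B.6.)

The last statement gives optimality on each instance, up to the constant in the thresholds. Any push method that brings the residual below $c/10$, in any order and with any step sizes, must push at every node whose row we read. Our time is almost linear in the cost of reading the seeds and those rows once.

**Corollary 15** (Local PageRank). *On any graph or EDVW hypergraph, for $\alpha,\varepsilon\in(0,1)$, an $\varepsilon$-approximate PageRank vector for a distribution $s$ can be computed in time $k^{1+1/D}\log^{O(D)}(k/\alpha)$, where $k=|\operatorname{supp}s|+1/\varepsilon$. It satisfies $\deg(\operatorname{supp}w)\le10/\varepsilon$.* (Proof in Appendix B.6.)

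Theorem 14 also runs backward on a graph with in-neighbor lists. Take $A=(1-\alpha)P^\top$, $s=\chi_t$ and $c=\varepsilon$. Then $\alpha(sG)(v)=pr(\alpha,\chi_v)(t)$ and $0\le\alpha rG\le\varepsilon$. So $\alpha w$ gives all PageRank contributions [2] to $t$ within $\varepsilon$.

### 4.5 Conductance Guarantees

**Theorem 16** (Cluster quality). *Let $\mathcal C\subset\mathcal V$ satisfy $\Phi(\mathcal C)\le\Phi_0$ and $\operatorname{size}(\mathcal C)\le k$. Let $\mathcal T$ be the output of LocalACL.*

1. *Suppose $\phi$ is available and $vol(\mathcal C)\le1/3$.*
   - *If $\mathcal S\subseteq\mathcal C$ and $vol(\mathcal S)\ge vol(\mathcal C)/2$, then $\Phi(\mathcal T)=O(\sqrt{\Phi_0})$. A uniformly random subset of $\mathcal C$ meets this condition with probability at least $1/2$.*
   - *If the seed is one vertex drawn from $\psi_{\mathcal C}$, then $\Phi(\mathcal T)=O(\sqrt{\Phi_0\log k})$ with probability at least $3/4$.*
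2. *Suppose $\phi$ is unavailable and the seed is one vertex drawn from $\psi_{\mathcal C}$. With probability at least $2/3$,*
$$vol(\mathcal T)\le900\,vol(\mathcal C)\qquad\text{and}\qquad|\partial\mathcal T|/vol(\mathcal T)=O(\sqrt{\Phi_0}\,\log k).$$
*The last ratio equals $\Phi(\mathcal T)$ if $vol(\mathcal C)\le1/1800$.*

(Proof in Appendix B.7.)

## 5 Related Works

**Local clustering.** The conductance of Definition 5 and the multi-seed formulation follow [4, 18]. Our proofs do not depend on the results of those papers. Part 1 of Theorem 16 is a Lovász–Simonovits type of guarantee [3, 19], and what is new there is the running time. The random threshold in step 4 of LocalACL is the volume-biased level set familiar from evolving sets [5].

**PageRank.** The closest results are the undirected algorithms of [17, 20]; see also [9] for faster local push. Solving linear systems on the explored set appears in [20], and combining such solves with local pushes appears in [17]. The last statement of Theorem 14 is the usual least action principle for sandpiles and obstacle problems; compare [12, 16].

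**Linear systems.** Nearly linear static solvers are known for directed Laplacians [8] and M-matrices [1]. Static entrywise approximation is studied in [11, 14]. That work also recovers exponentially small entries, which we do not attempt. The cancellation in part 1 of Lemma 10 is the one in Garsia's proof of the maximal ergodic theorem [13].

**Dynamic algorithms.** Periodic rebuilding is a standard device. Dynamic algorithms for electrical flows, such as [6, 10], concern undirected graphs. Dynamic push [21] handles directed graphs with polynomial dependence on $1/\alpha$. We know of no earlier almost-linear incremental algorithm for nonsymmetric systems with polylogarithmic dependence on the condition number. Inserting an arc into a *normalized* walk lowers other entries of its row, so Theorem 13 does not cover it. For such insertions, explicitly maintaining PageRank to a constant factor requires almost $|\mathcal V|$ time per update [15].

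## 6 Conclusion

We gave an almost-linear incremental solver for polynomially bounded nonnegative linear systems. It yields strongly local PageRank and clustering algorithms on directed graphs and EDVW hypergraphs, with polylogarithmic dependence on the restart probability. The results are theoretical: we have not optimized constants or run experiments. It remains open whether the factor $m^{1/D}$ can be made polylogarithmic, and whether decreasing updates can be handled as efficiently.

# Appendix

## A Useful Lemmas

These two lemmas are used only for Theorem 16. Consider the walk that starts from a distribution $s$ on $\mathcal C$ and stops with probability $\alpha$ before each step. Let $\operatorname{leak}(s)$ be the probability that it leaves $\mathcal C$ before stopping. This quantity is linear in $s$.

**Lemma 17.** *Let $p$ be an $\varepsilon$-approximate PageRank vector for a distribution $s$ on $\mathcal C$, with local walk $K$. Then:*

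1. *$p\le\alpha s+(1-\alpha)pK$ and $p\le pr(\alpha,s)$;*
2. *$p(\mathcal C)\ge1-\operatorname{leak}(s)-\varepsilon\operatorname{size}(\mathcal C)$;*
3. *$\operatorname{leak}(\psi_{\mathcal C})\le\Phi(\mathcal C)/\alpha$.*

*Proof.* Since $r\ge0$, we have $w\le s+wA_\alpha$. For a graph, restricting this to $\operatorname{supp}w$ gives the first inequality. For a hypergraph, we also substitute the inequalities at the hyperedges of $\operatorname{supp}w$ into those at the vertices. The second inequality follows from $w=(s-r)G\le sG$.

For part 2, let $B$ be the principal submatrix of $A_\alpha$ on $\mathcal C^+$, and let $h=\alpha(I-B)^{-1}\mathbf 1_{\mathcal C}$, a column vector. At a vertex $u$ we have $h(u)=1-\operatorname{leak}(\chi_u)$. At a hyperedge, $h$ is at most the largest of these values. So $0\le h\le1$. On $\mathcal C^+$ we have $w(I-B)\ge s-r$, and multiplying by $h$ gives
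$$p(\mathcal C)\ge1-\operatorname{leak}(s)-r(\mathcal C^+)\ge1-\operatorname{leak}(s)-\varepsilon\operatorname{size}(\mathcal C).$$

For part 3, note that $\psi_{\mathcal C}P^{t}\le\phi/vol(\mathcal C)$ for all $t$. So step $t\ge1$ is taken and exits $\mathcal C$ with probability at most $(1-\alpha)^t|\partial\mathcal C|/vol(\mathcal C)$. Summing over $t$ proves the claim. ∎

**Lemma 18.** *Let $a>0$ and let $J\ge1$ be an integer. Let $f:\mathcal V\to[0,2^Ja]$ satisfy*
$$\sum_u\phi(u)f(u)\le1,\qquad\sum_u\phi(u)(f-Pf)_+(u)\le\beta.$$
*Then the level sets $\mathcal T_\theta=\{f>\theta\}$ satisfy $vol(\mathcal T_\theta)\le1/\theta$ and*
$$\int_a^\infty|\partial\mathcal T_\theta|\,d\theta\le2\sqrt{\beta J}.$$
*The same conclusion holds if the hypothesis uses the reversal $P^*_{u,v}=\phi(v)P_{v,u}/\phi(u)$ in place of $P$.*

*Proof.* The volume bound is Markov's inequality. Fix $t>0$. Let $\Gamma$ be a convex function with $\Gamma'(z)=\min((z-t)_+,t)$, and put $h=\Gamma'\circ f$. Since $\Gamma'$ is $1$-Lipschitz,
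$$\Gamma(f(v))\ge\Gamma(f(u))+h(u)(f(v)-f(u))+\tfrac12(h(v)-h(u))^2 .$$
Sum this with weights $\phi(u)P_{u,v}$. The $\Gamma$ terms cancel by stationarity, so
$$\sum_{u,v}\phi(u)P_{u,v}(h(u)-h(v))^2\le2\sum_u\phi(u)h(u)(f-Pf)(u)\le2t\beta .$$
As $h$ vanishes outside $\mathcal T_t$, Cauchy–Schwarz gives
$$\int_t^{2t}|\partial\mathcal T_\theta|\,d\theta=\sum_{u,v}\phi(u)P_{u,v}(h(u)-h(v))_+\le\sqrt{2\beta\,t\,vol(\mathcal T_t)} .$$
Now take $t=a,2a,\dots,2^{J-1}a$. For these values, $\sum_tt\,vol(\mathcal T_t)\le2\sum_u\phi(u)f(u)\le2$. A second use of Cauchy–Schwarz gives the bound. Finally, $P^*$ has the same stationary distribution and the same boundary values as $P$. ∎

## B Proofs

### B.1 Proof of Lemma 9

We have $r(v)=2^{-i(v)}z(v)\ge0$. The equation $z=s+z\Theta A$ reads $w+r=s+wA$. Thus $r$ is the residual of $w$, and $sG=w+rG$. Since $0\le r\le rG$, we get $w\le z\le sG$. This proves part 1.

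The entries of $s$ and $\Theta A$ only increase, so $z$ only increases. Every matrix held by $\mathcal I$ is at most $A$, so its system remains $N$-bounded.

When $i(v)$ is raised from $i$ to $i+1$, we have $2^{-i}z(v)\ge2^{-i}\tilde z(v)>c(v)/2$. Hence $2^{-(i+1)}z(v)>c(v)/4$ from then on. Also $2^{i+1}<4z(v)/c(v)\le N^2$. This proves part 2.

When the loop stops, we have
$$r(v)\le2^{-i(v)}\,\frac{\tilde z(v)+1/N}{1-\eta}\le\frac43\Big(\frac{c(v)}2+\frac{c(v)}4\Big)=c(v).$$
This proves part 3. ∎

### B.2 Proof of Lemma 10

*Part 1.* Fix a node $v$ and set $\rho(u)=G(u,v)/(x(v)y(u))$. Then
$$(c^\circ G)(v)=x(v)\sum_u\deg(u)\rho(u).$$
For $\theta>0$, let $\mathcal B=\{\rho>\theta\}$. We claim that $\theta\deg(\mathcal B)\le1$.

Consider the column vector $h(u)=G(u,v)/x(v)-\theta y(u)$. It is positive exactly on $\mathcal B$. By the definition of $y$,
$$x(u)\,((I-A)h)(u)=\chi_v(u)-\theta\deg(u).$$
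Sum this over $u\in\mathcal B$. Since $A\ge0$, we have $\sum_{u\in\mathcal B}x(u)(Ah)(u)\le xAh_+$. Therefore
$$1-\theta\deg(\mathcal B)\ge xh_+-xAh_+=b\,h_+\ge0,$$
which is the claim.

Since $\deg\ge1$, the set $\mathcal B$ is empty for $\theta>1$. It follows that
$$\sum_u\deg(u)\rho(u)=\int_0^1\deg(\{\rho>\theta\})\,d\theta\le\int_0^1\min(\deg(\mathcal N),1/\theta)\,d\theta=1+\ln\deg(\mathcal N).$$

*Part 2.* Let $q'=\min(q,x)$, and let $\Sigma$ be the sum in the statement. At a node with $q(v)\le x(v)$,
$$(q'(I-A))(v)\ge(q(I-A))(v)\ge\lambda c^\circ(v)\mathbf 1_{\mathcal T}(v).$$
At any other node, $(q'(I-A))(v)\ge(x(I-A))(v)=b(v)\ge0$. Regarding $y$ as a column vector, we obtain
$$\Sigma=q'(I-A)y\ge\lambda\sum_{v\in\mathcal T,\ q(v)\le x(v)}c^\circ(v)y(v)=\lambda\deg(\mathcal T\cap\{q\le x\}).$$
Directly from its definition, $\Sigma\ge\deg(\{q>x\})$. Adding the two bounds gives $2\Sigma\ge\lambda\deg(\mathcal T)$. ∎

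### B.3 Proof of Lemma 11

There are $2m$ nodes and at most $m$ nonzero entries, so the total degree is at most $3m$. By (1), the vector $y$ of Lemma 10 satisfies $1/(2N)\le y\le3N^6$.

One static solve gives $\hat x_0$. Using $\hat x_0$ in place of $x_0$ raises $y$ by a factor of at most $4/3$. So a second static solve gives a vector between $y$ and $2y$, and hence $c$. Since $\eta\ge1/(4N)$ and $H\le2N$,
$$c\ge\frac1{48N^8}\ge\frac4{N'}.$$

Write $\Delta=A-A_0\ge0$ and $G_0=(I-A_0)^{-1}$. Subtracting the equations for $x$ and $x_0$ gives $x-x_0=(b-b_0+x_0\Delta)G$. Hence
$$(1-\eta)(x-x_0)\le sG\le x-x_0.\tag{3}$$
In particular, $(A,s)$ is $N'$-bounded. Each external update raises one entry of $s$ and at most one entry of $A$. So the requirements of GatedPush hold.

Lemma 10(1) gives $cG_0\le\eta x_0$. This bound survives the updates, because $G=G_0(I+\Delta G)$ and $I+\Delta G\ge0$:
$$cG=cG_0(I+\Delta G)\le\eta\,b_0G_0(I+\Delta G)=\eta\,b_0G\le\eta x.\tag{4}$$

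Suppose the loop of GatedPush has stopped. Lemma 9, (3) and (4) give
$$(1-\eta)(x-x_0)-\eta x\le z\le x-x_0 .$$
Next, $z\le x$ and $1/N'\le\eta N^{-4}\le\eta x$, so the guarantee of $\mathcal I$ gives $z-2\eta x\le\tilde z\le z$. Adding $\hat x_0$ yields $(1-4\eta)x\le\hat x\le x$.

If instead the update ends the phase, then $\hat x$ is the new $\hat x_0$, and the bound holds as well. ∎

### B.4 Proof of Lemma 12

Fix an execution, and let $\deg_\infty$ denote the degrees at its end. The potential
$$\Psi=\sum_v\deg_\infty(v)\ln x(v)$$
never decreases. By (1), its total increase is at most $3m\ln(2N^5)$.

Consider a completed phase. Let $t$ be its number of external updates, and let $\deg_0\le\deg_\infty$ denote the degrees at its start. Let $\mathcal T$ be the set of open nodes at its end. If a counter increase ended the phase, we regard that increase as having been made. Parts 1 and 2 of Lemma 9 still apply, since they concern the exact vector $z$.

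Put $q=rG$. By Lemma 9(1) and (3), we have $0\le q\le x-x_0$. By Lemma 9(2),
$$q(I-A_0)=r+q\Delta\ge r\ge\frac{\eta}{8H}\,c^\circ\mathbf 1_{\mathcal T}.$$
Apply Lemma 10(2) to $(A_0,b_0)$, and use $\ln(1+u)\ge\frac12\min(1,u)$ for $u\ge0$. It follows that $\Psi$ grows by at least $\eta\deg_0(\mathcal T)/(32H)$ during the phase. Summing over completed phases,
$$\sum\big(t+\deg_0(\mathcal T)\big)\le m+\frac{32H}{\eta}\cdot3m\ln(2N^5)=O(m\varepsilon^{-1}\log^2N).\tag{5}$$

We now count the updates that the phase generates for $\mathcal I$. External updates cause at most $2t$ directly. The rows of $\mathcal T$ have at most $\deg_0(\mathcal T)+t$ nonzero entries, and each row is sent at most $2\log_2N'$ times. The phase ended because the total exceeded $m'$. Hence $t+\deg_0(\mathcal T)=\Omega(m'/\log N)$. Together with (5), this proves the lemma. ∎

### B.5 Proof of Theorem 13

We use induction on $D$. For $D=1$, there are at most $m$ static solves, of total cost $m^2\log^{O(1)}N$. They give the required relative accuracy by (1).

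Let $D\ge2$. Correctness is Lemma 11. A phase spends $m\log^{O(1)}N$ time on its static solves and on reporting the new estimates. By induction, its call to $\mathcal I$ costs
$$(m')^{D/(D-1)}\varepsilon^{-(D-2)}\log^{O(D-1)}N=O(m)\,\varepsilon^{-(D-2)}\log^{O(D-1)}N,$$
and bookkeeping adds a logarithmic factor. By Lemma 12, there are $O(m^{1/D}\varepsilon^{-1}\log^3N)$ phases. Multiplying gives the stated time.

Randomness is used only inside static solves. Each is always correct and meets its expected time bound on every input. All other bounds hold for every execution, so the updates may be adaptive. ∎

### B.6 Proof of Theorem 14 and Corollary 15

Run GatedPush on $(A,s)$ with thresholds $c/2$ and an $(m,\max(8N,m),1/4)$-solver, starting with $m=1$. Whenever the solver runs out of updates, double $m$ and replay the updates so far into a new solver. The counters are kept.

Let $\mathcal T$ be the final open set. As in Appendix B.1, each counter is at most $\log_2(8N^2)$. So there are $|\operatorname{supp}s|+O(\deg(\mathcal T)\log N)$ updates. Theorem 13 bounds their cost, and the costs of the replays form a geometric sum.

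By Lemma 9, the exact vector $w=z\Theta$ has support $\mathcal T$. Its residual lies in $[0,c/2]$ and is at least $c/8$ on $\mathcal T$. Since $\Theta(v,v)\ge1/2$ on $\mathcal T$, we also have $w\ge r\ge c/8$ there.

The restriction of $z$ to $\mathcal T$ solves the principal subsystem of $(\Theta A,s)$ on $\mathcal T$. One static solve therefore computes $w$ on $\mathcal T$ to additive error $1/(100|\mathcal T|N^2)$. The computed vector is positive on $\mathcal T$. The entries of $A$ are at most $N$, so its residual differs from the exact one by at most $1/(40N)\le c/40$. Outside $\mathcal T$, the residual is automatically nonnegative. This proves (2), and hence also $|\operatorname{supp}s|+\deg(\mathcal T)\le k$.

Now let $w$ satisfy (2), and let $w'\ge0$ have residual $r'\le c/10$. Put $h=(w-w')_+$. If $h(v)>0$, then $v\in\operatorname{supp}w$, and
$$h(v)=r'(v)-r(v)+((w-w')A)(v)\le(hA)(v).$$
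So $h\le hA^t$ for every $t$. Since $A^t\to0$, we get $h=0$. This proves the theorem.

For the corollary, take $A=A_\alpha$, $c=\varepsilon\deg$ and $N=\max(2/\alpha,1/\varepsilon)$. The rows of $A_\alpha$ sum to at most $1$, so the entries of $r$ sum to at most $1$. By (2), $\varepsilon\deg(\operatorname{supp}w)/10\le1$. ∎

### B.7 Proof of Theorem 16

If $\alpha\ge1$, or if $\beta\ge1$ in part 2, the claimed bound is at least a constant and a seed vertex satisfies it. So assume otherwise.

Call $u\in\mathcal C$ *light* if $\phi(u)<\xi\,vol(\mathcal C)/k$. Since $|\mathcal C|\le k$, the light vertices have $\psi_{\mathcal C}$-probability at most $\xi$. Write $s=\psi_{\mathcal S}$ and $g=p/\phi$. Lemma 17 and stationarity give
$$\operatorname{leak}(\psi_{\mathcal C})\le\xi,\qquad p(\mathcal C)\ge1-\operatorname{leak}(s)-\xi,\qquad g\le1/vol(\mathcal S).\tag{6}$$

**Part 1.** Suppose that $\operatorname{leak}(s)\le1/6$. By Lemma 17(1),
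$$\sum_u\phi(u)(g-P^*g)_+(u)=\|(p-pP)_+\|_1\le\alpha.$$
Apply Lemma 18 to $g$, with
$$a=\frac{2}{3\,vol(\mathcal C)},\qquad J=\Big\lceil\log_2\frac{3\,vol(\mathcal C)}{2\,vol(\mathcal S)}\Big\rceil.$$
The level sets with $\theta\ge a$ have volume at most $1/2$. Also
$$\int_a^\infty vol(\mathcal T_\theta)\,d\theta=\sum_u\phi(u)(g(u)-a)_+\ge p(\mathcal C)-\tfrac23\ge0.15 .$$
So one of these sets is nonempty and has conductance at most $14\sqrt{\alpha J}$.

If $vol(\mathcal S)\ge vol(\mathcal C)/2$, then $s\le2\psi_{\mathcal C}$. Hence $\operatorname{leak}(s)\le1/30$ and $J\le2$. At least one of $\mathcal S$ and $\mathcal C\setminus\mathcal S$ has half the volume of $\mathcal C$, which gives the claim about random subsets.

For one random seed, Markov's inequality shows that the leak exceeds $1/6$ with probability at most $1/10$. The seed is light with probability at most $1/60$, and otherwise $J=O(\log k)$.

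**Part 2.** We analyze exact evaluation of $F$ and obtain success probability at least $3/4$. Appendix C accounts for rounding.

Extend $F$ by zeros to all of $\mathcal V$. It is substochastic, and $\phi F\le\phi$ because $K\le P$. A failed draw has value $\bot$, and $X=\bot$ implies $Y=\bot$.

*Step 1: both samples lie in the cluster.* On $\operatorname{supp}p$, Lemma 17(1) gives $p(I-(1-\beta)K)\le\beta p+\alpha s$. Multiplying by $F/\beta$ gives $p\le pF+(\alpha/\beta)sF$. Therefore
$$\|(p-pF)_+\|_1\le\alpha/\beta=\xi/L.\tag{7}$$

Let $g_0=\xi/vol(\mathcal C)$, and let $\mathcal C'$ be the set of non-light $u\in\mathcal C$ with $g(u)\ge g_0$. Averaging over the seed gives $\mathbb E\,p\le pr(\alpha,\psi_{\mathcal C})\le\phi/vol(\mathcal C)$. So the expected $p$-mass of the light vertices is at most $\xi$. Also $p(\mathcal C\cap\{g<g_0\})\le\xi$. By (6) and (7),
$$\Pr[X\notin\mathcal C]\le2\xi,\qquad\Pr[Y\notin\mathcal C']\le5\xi.$$

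*Step 2: the unknown density is comparable at the two samples.* Condition on a non-light seed and on the output of step 2 of the algorithm. Put $\ell(u)=\ln\max(1,g(u)/g_0)$ and $\ell(\bot)=0$. By (6), $0\le\ell\le L$. So $Z=\ell(X)-\ell(Y)$ satisfies $\mathbb EZ\le\xi$, by (7).

If $Y\ne\bot$ and $g(Y)\ge g_0$, then $e^{-Z}\le g(Y)/g(X)$. Otherwise $e^{-Z}\le1$ and $Y\notin\mathcal C'$. Furthermore,
$$\mathbb E\Big[\frac{g(Y)}{g(X)};\,Y\ne\bot\Big]=\sum_{u,v}\phi(u)F(u,v)g(v)\le\sum_vp(v)\le1 .$$
Thus $\mathbb E[e^{-Z}-1+Z]\le\Pr[Y\notin\mathcal C']+\xi$. The integrand is nonnegative, and it exceeds $1$ when $Z>2$. Removing the conditioning, the event that the seed is non-light and $Z>2$ has probability at most $6\xi$.

Let $\mathcal A$ be the event that $X\in\mathcal C$, $Y\in\mathcal C'$ and $g(X)\le e^2g(Y)$. If $Y\in\mathcal C'$ and $Z\le2$, the last condition holds. So $\mathcal A$ fails with probability at most $\xi+2\xi+5\xi+6\xi=14\xi$.

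*Step 3: the level set is good.* For $v\in\mathcal C'$, let $f_v=F(\cdot,v)/\phi(v)$. Then
$$\sum_u\phi(u)f_v(u)\le1,\qquad f_v-Pf_v\le\frac{\beta\chi_v}{\phi(v)},\qquad f_v\le\frac{k}{\xi\,vol(\mathcal C)}.$$
So Lemma 18 applies with $a=1/(900\,vol(\mathcal C))$ and $J=\lceil\log_2(900k/\xi)\rceil$.

The output is $\mathcal T=\{f_Y>\theta\}$, where $\theta=Uf_Y(X)$. Given $p$ and $K$, the density of $(X,Y,\theta)$ at a point $(u,v,\theta)$ with $0<\theta<f_v(u)$ is
$$\frac{p(u)F(u,v)}{f_v(u)}=g(u)\phi(u)\phi(v).$$
On $\mathcal A$, this is at most $e^2p(v)\phi(u)$. Consequently,
$$\Pr[\mathcal A,\ \theta<a]\le e^2a\,vol(\mathcal C)=\frac{e^2}{900},$$
and
$$\mathbb E\Big[\frac{|\partial\mathcal T|}{vol(\mathcal T)};\ \mathcal A,\ \theta\ge a\Big]\le e^2\sum_{v\in\mathcal C'}p(v)\int_a^\infty|\partial\{f_v>\theta\}|\,d\theta\le2e^2\sqrt{\beta J}.$$

Now apply Markov's inequality. With probability at least $1-14\xi-2e^2/900\ge3/4$, we have both $\theta\ge a$ and
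$$|\partial\mathcal T|/vol(\mathcal T)\le1800\sqrt{\beta J}=O(\sqrt{\Phi_0}\log k).$$
The bound $\theta\ge a$ gives $vol(\mathcal T)\le900\,vol(\mathcal C)$. ∎

## C Algorithm Complexity

*Proof of Theorem 7.* By Corollary 15, step 2 meets the time bound and explores rows of total length at most $600k$.

In step 3 we sort the support and use
$$|\partial\mathcal T|=vol(\mathcal T)-\sum_{u,v\in\mathcal T}\phi(u)P_{u,v}.$$
On a graph, each explored arc enters the sum at most once as $\mathcal T$ grows. On a hypergraph, the sum equals
$$\sum_e\Big(\sum_{u\in\mathcal T\cap e}\phi(u)\frac{\omega(e)}{d(u)}\Big)\Big(\sum_{v\in\mathcal T\cap e}\frac{\gamma_e(v)}{\delta(e)}\Big),$$
and adding a vertex changes one term for each incident hyperedge. So the whole sweep takes time $O(k\log k)$.

In step 4, the row $F(X,\cdot)$ and the column $F(\cdot,Y)$ come from two static solves with the principal submatrix of $A_\beta$ on $\operatorname{supp}w$. Let $n=|\operatorname{supp}p|\le600k$, and compute both to additive error $\sigma$. Round the row down so that it is nonnegative and has mass at most $1$.

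The law of $Y$ then changes by $O(n\sigma)$ in total variation. A successful exact draw has $F(X,Y)<1/(100n)$ with probability at most $1/100$. Otherwise each quantity $\min(1,F(u,Y)/F(X,Y))$ changes by $O(n\sigma)$. Since $U$ is uniform, the output changes with probability $O(n^2\sigma)$.

Take $\sigma$ to be a small constant times $n^{-2}$. The total loss in probability is then below $1/12$, which gives the success probability $2/3$ in Theorem 16. The two solves take time $k\log^{O(1)}(k/\Phi_0)$. ∎
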